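\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}

\title{A Helly-Type Theorem for Deletion Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many members of a family of deletion balls are needed to determine its intersection. For every length $n$ and every finite alphabet, we show that an intersection of deletion balls of radius $t$ equals the intersection of at most $12\cdot 2^t$ of them. For $n\ge 3t+3$, as many as $2^t+1$ balls can be needed, already for binary sequences. In Levenshtein's reconstruction problem, this means that any set of outputs of the $t$-deletion channel contains $O(2^t)$ outputs that give the same list of candidates, and that this order is optimal for $n\ge 3t+3$. For $n\ge 4t+4$ we also show that the Helly number is $\Theta(2^t)$ for insertion balls and $2^{t-O(\log t)}$ for deletion balls. The upper bounds follow from an inequality of Bollob\'as type for the subsequence order.
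\end{abstract}
\maketitle

\section{Introduction}

In Levenshtein's sequence reconstruction problem \cite{Lev1,Lev2}, a receiver holds several distinct noisy copies of one sequence and tries to recover it. The number of copies needed in the worst case is one more than the largest intersection of two error balls. For deletions and insertions, Levenshtein computed this intersection when every sequence may be transmitted. Gabrys and Yaakobi \cite{GY} treated single-deletion-correcting codes, and Pham, Goyal and Kiah \cite{PGK} found the asymptotic answer for every fixed minimum distance. See \cite{Sala} for insertions and \cite{SunGe,WLF} for recent work on two deletion balls.

If the receiver may output a list, then intersections of more than two balls arise. They were studied for substitutions in \cite{YB,JLL}, and for insertions and deletions by Abu-Sini and Yaakobi \cite{ASY}. Zhu \cite{Zhu} determined the largest intersection of $\ell\ge3$ binary deletion balls of radius $t$ with distinct centers of length $n\ge t+\ell-1$. Within this range, Zhu's formula stops depending on $\ell$ once $\ell\ge t+2$. The extremal family given there has centers containing one alternating sequence $a_{n-1}$ of length $n-1$, and any $t+2$ of its balls already meet in exactly the ball of radius $t-1$ around $a_{n-1}$. All the other balls are redundant.

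We ask whether something similar holds for \emph{every} family. Can the intersection always be obtained from a number of balls that depends only on $t$, and how large must that number be?

For Hamming balls of radius $t<n$, Alon, Jin and Sudakov \cite{AJS} proved that the answer is $2^{t+1}$. Their arguments work coordinate by coordinate and do not apply when deletions shift the symbols. For subsequences, the closest work we know is that of Bulteau, Jones, Niedermeier and Tantau \cite{BJNT}. They find a common subsequence of many sequences by a search tree whose size depends only on the number of deletions. Branching arguments of that kind lead to bounds of the form $t^{O(t)}$.

Fix an alphabet $\Sigma=\{0,1,\dots,q-1\}$ with $q\ge2$, and write $y\preceq x$ if $y$ is a subsequence of $x$. For $x\in\Sigma^n$ and $y\in\Sigma^{n-t}$, the deletion and insertion balls of radius $t$ are
$$\cD_t(x)=\{y'\in\Sigma^{n-t}: y'\preceq x\},\qquad \cI_t(y)=\{x'\in\Sigma^{n}: y\preceq x'\}.$$
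Let $B(n,t)$ be the least integer $B$ such that every family of balls $\cD_t(x)$, $x\in\Sigma^n$, has a subfamily of at most $B$ balls with the same intersection. Our main result determines it up to an absolute constant.

\begin{theorem}\label{thm:main}
For $q\ge2$ and $n\ge t\ge1$ we have $B(n,t)\le 12\cdot 2^t$. If $n\ge 3t+3$, then $B(n,t)\ge 2^t+1$.
\end{theorem}

The upper bound is a special case of the following analogue of the set-pair inequalities of Bollob\'as \cite{Bol} and Tuza \cite{Tuza}. The lengths may vary from pair to pair.

\begin{theorem}\label{thm:pairs}
Let $x_1,\dots,x_\ell,y_1,\dots,y_\ell$ be finite sequences over $\Sigma$ with $|x_i|\ge|y_i|$ for all $i$. Suppose that $y_j\preceq x_i$ if and only if $i\ne j$. Then
$$\sum_{i=1}^{\ell}2^{-(|x_i|-|y_i|)}\le 12 .$$
\end{theorem}

We give two applications. Call a channel output a \emph{read}. The \emph{list} of a set of reads consists of all their common supersequences in $\Sigma^n$.

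\begin{theorem}\label{thm:reads}
Let $q\ge2$ and $n\ge t\ge1$.
\begin{enumerate}
\item[(a)] Every set of reads with lengths between $n-t$ and $n$ has a subset of size at most $12\cdot2^t$ with the same list. If $n\ge3t+3$, there is a set of reads of length $n-t$ that determines the transmitted sequence uniquely, while no subset of fewer than $2^t$ of them does.
\item[(b)] If reads of length $n-t$ arrive one at a time, then at most $t2^{t+1}+2$ of them make the current list smaller. If $n\ge3t+3$, there are $2^{t+1}-1$ reads of one sequence which, in a suitable order, all do so.
\end{enumerate}
\end{theorem}

The \emph{Helly number} of a finite family of sets is the least $h$ such that every subfamily with empty intersection contains at most $h$ sets with empty intersection. Let $h_{\cD}(n,t)$ and $h_{\cI}(n,t)$ be the Helly numbers of $\{\cD_t(x):x\in\Sigma^n\}$ and $\{\cI_t(y):y\in\Sigma^{n-t}\}$.

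\begin{theorem}\label{thm:helly}
For $q\ge2$ and $n\ge t\ge1$, both Helly numbers are at most $12\cdot2^t$. If $n\ge3t+3$, then $h_{\cI}(n,t)\ge2^t+1$. If $n\ge4t+4$ and $s=\lfloor (t+1)/2\rfloor$, then
$$h_{\cD}(n,t)\ge\frac1{s+1}\binom{t+1}{s}=\Omega\bigl(2^t/t^{3/2}\bigr).$$
\end{theorem}

The lower bounds come from two explicit binary constructions. For the upper bounds we start, as in \cite{Lev2,GY,Zhu}, by looking at first symbols. Instead of treating each possible first symbol separately, we remove a randomly chosen one from all sequences that begin with it. The idea of giving each pair an event of probability $2^{-t-1}$ in a random sequence is borrowed from the binary case of \cite{AJS} and from the probabilistic proof of Tuza's inequality. In those proofs the events are disjoint. Here they need not be, and we control their overlaps with martingales and an induction.

\emph{Our Contributions.} We determine, up to a factor of $12$, how many deletion balls or reads can be indispensable, and the Helly number of insertion balls, for all $n\ge3t+3$. To our knowledge these quantities have not been studied before. Theorem~\ref{thm:pairs} and its proof may be of separate interest. Two of our estimates are not tight up to a constant: a factor $O(t)$ remains in Theorem~\ref{thm:reads}(b), and a factor $O(t^{3/2})$ remains for $h_{\cD}(n,t)$.

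\section{Preliminaries and Tools}

We write $[k]=\{1,\dots,k\}$ and $r^+=\max(r,0)$. The intersection of an empty family is the whole space.

To \emph{scan} $x$ for $y$, read $x$ from left to right. Match the current symbol if it equals the first unmatched symbol of $y$, and skip it otherwise. It is standard that $y\preceq x$ if and only if the scan matches all of $y$. Also, for every symbol $a$,
\begin{equation}\label{eq:cancel}
ay\preceq ax\iff y\preceq x\iff ya\preceq xa .
\end{equation}

The \emph{gap} of a pair of sequences $(x,y)$ is $|x|-|y|$. Consider pairs $(x_1,y_1),\dots,(x_\ell,y_\ell)$ with $y_i\not\preceq x_i$ for every $i$. They form a \emph{ladder} if $y_j\preceq x_i$ for all $i<j$, and a \emph{crown} if $y_j\preceq x_i$ for all $i\neq j$. Every crown is a ladder.

A \emph{frame} for a collection of pairs $(x_i,y_i)$ is a pair $(u,v)$ such that
$$v\preceq u,\qquad\text{and}\qquad y_i\preceq u,\quad v\preceq x_i\quad\text{for all }i.$$
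Its \emph{width} is $|u|-|v|$.

\begin{lemma}\label{lem:frame}
Suppose that $y_j\preceq x_i$ for all $i\ne j$, and that two of the pairs $(x_i,y_i)$ have gap at most $s$. Then the remaining pairs have a frame of width at most $s$.
\end{lemma}
\begin{proof}
Let the two pairs have indices $a$ and $b$. Both $(x_a,y_b)$ and $(x_b,y_a)$ are frames for the remaining pairs. Their widths add up to the sum of the two gaps, which is at most $2s$.
\end{proof}

For $a\in\Sigma$ and a sequence $w$, obtain $L_a(w)$ by first appending $0$ to $w$ and then removing the first symbol if it equals $a$. The appended symbol serves only to ensure that a first symbol exists.

\begin{lemma}\label{lem:step}
Replace a pair $(x,y)$ by $(L_a(x),L_a(y))$.
\begin{enumerate}
\item[(a)] The gap changes by at most $1$. It increases for as many symbols $a$ as it decreases.
\item[(b)] If $y\preceq x$, then $L_a(y)\preceq L_a(x)$.
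\item[(c)] If $y\not\preceq x$ and the gap does not increase, then $L_a(y)\not\preceq L_a(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:cancel}, appending $0$ to both sequences does not affect containment. If both or neither of $x0$ and $y0$ begin with $a$, then the gap and containment are both unchanged. If only $x0$ begins with $a$, then the gap decreases by $1$. Containment is again unchanged, since the scan would skip that symbol. If only $y0$ begins with $a$, then the gap increases by $1$, and $y\preceq x$ gives $L_a(y)\preceq y0\preceq x0=L_a(x)$.

The last two cases occur for one symbol $a$ each if $x0$ and $y0$ begin differently, and do not occur otherwise.
\end{proof}

Let $z_1,z_2,\dots$ be independent uniformly random symbols of $\Sigma$. For every sequence $w$, put
$$w(0)=w,\qquad w(m)=L_{z_m}(w(m-1)).$$
The same random symbols are used for all sequences. By Lemma~\ref{lem:step}, containments persist at all times. Moreover, for every pair $(x,y)$ the gap $g(m)=|x(m)|-|y(m)|$ is a martingale with steps in $\{-1,0,1\}$. We call the pair \emph{$s$-active at time $m$} if
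$$g(0)\ge g(1)\ge\dots\ge g(m)\ge s .$$

\begin{lemma}\label{lem:descent}
Let $y\not\preceq x$, and let $s$ be an integer with $0\le s\le g(0)$. Let $A(m)$ be the indicator that $(x,y)$ is $s$-active at time $m$.
\begin{enumerate}
\item[(a)] If $A(m)=1$, then $y(m)\not\preceq x(m)$.
\item[(b)] $\pp(A(m)=1)\to0$ as $m\to\infty$.
\item[(c)] For every bounded stopping time $\rho$,
$$2^{-g(0)}\le \ee\bigl[A(\rho)2^{-g(\rho)}\bigr]+2^{1-s}\,\ee\bigl[(s-g(\rho))^+\bigr].$$
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:step}(c).

For (b), suppose that $y\preceq z_1\cdots z_m$. Then all original symbols of $y$ have been removed by time $m$, so $y(m)$ is a suffix of $0^m$. The sequence $x(m)$ is a suffix of $x0^m$. Hence $g(m)\ge0$ would imply $y(m)\preceq x(m)$, and (a) shows that $A(m)=0$. Finally, $\pp(y\preceq z_1\cdots z_m)\to1$.

For (c), by optional stopping it suffices to show that
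$$\Phi(m)=A(m)2^{-g(m)}+2^{1-s}(s-g(m))^+$$
is a submartingale, since $\Phi(0)=2^{-g(0)}$. Condition on $z_1,\dots,z_m$. If $A(m)=0$, then $A(m+1)=0$, and the required inequality is Jensen's inequality for the second term. If $A(m)=1$, then $\Phi(m)=2^{-g(m)}$, and there are three possibilities.
\begin{itemize}
\item The gap stays the same, and so does $\Phi$.
\item The gap increases, and $\Phi$ becomes $0$.
\item The gap decreases, and $\Phi$ doubles. The new value comes from the first term if $g(m)>s$ and from the second if $g(m)=s$.
\end{itemize}
The last two possibilities are equally likely, so the conditional mean of $\Phi(m+1)$ is $\Phi(m)$.
\end{proof}

\section{The Number of Balls That Determine an Intersection}

This section proves Theorems~\ref{thm:main}--\ref{thm:helly}, beginning with the constructions.

\subsection{The Lower Bound}

Both constructions use the blocks
$$X_0=001,\qquad X_1=01,\qquad Y_0=01,\qquad Y_1=0 .$$
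For a finite or infinite binary sequence $b=b_1b_2\cdots$, let $X(b)=X_{b_1}X_{b_2}\cdots$ and $Y(b)=Y_{b_1}Y_{b_2}\cdots$. Every block begins with $0$. Consequently, when $X(b)$ is scanned for $Y(c)$, each $X$-block matches one or two whole $Y$-blocks as long as any remain. The possibilities are as follows.
\begin{equation}\label{eq:table}
\begin{array}{l|ccccc}
X\text{-block} & X_1 & X_1 & X_0 & X_0 & X_0\\ \hline
Y\text{-blocks matched} & Y_0 & Y_1 & Y_0 & Y_1Y_0 & Y_1Y_1\\
\text{symbols skipped} & 0&1&1&0&1
\end{array}
\end{equation}

\medskip\noindent\textbf{The first construction.}
Let $n\ge3t+3$. For $b\in\{0,1\}^{t+1}$, let $x_b$ be the prefix of length $n$ of $X(b111\cdots)$, and let $y_b$ be the prefix of length $n-t$ of $Y(b000\cdots)$. Put $e=1^t0$ and
$$\mathcal B=\{b\in\{0,1\}^{t+1}:b_{t+1}=1\}\cup\{e\},\qquad |\mathcal B|=2^t+1.$$

\begin{lemma}\label{lem:first}
For every $b$ we have $y_b\not\preceq x_b$. If $c\ne b$, then $y_c\preceq x_b$ whenever $b\in\mathcal B$, and also whenever $c$ has at most as many ones as $b$.
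\end{lemma}
\begin{proof}
Scan $X(b111\cdots)$ for $Y(c000\cdots)$. The first $t+1$ $X$-blocks lie within the first $n$ symbols and match at least $t+1$ $Y$-blocks. After that, both sequences continue as $0101\cdots$, and nothing more is skipped. Thus $y_c\not\preceq x_b$ if and only if these $t+1$ blocks skip more than $t$ symbols, that is, each of them skips one.

By \eqref{eq:table}, this happens exactly when $c000\cdots$ is obtained from $b000\cdots$ by replacing some of the zeros of $b$, possibly none, by $11$. Replacing none gives $c=b$. Any replacement increases the number of ones. If $b\in\mathcal B$, any replacement also puts a $1$ beyond position $t+1$, which is impossible for $c000\cdots$.
\end{proof}

\begin{lemma}\label{lem:unique}
The only sequence in $\Sigma^n$ that contains every $y_c$ with $c\ne e$ is $x_e$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:first}, $x_e$ has this property. Let $x$ be any sequence that has it. We choose $c$ while scanning $x0101\cdots$ for $Y(c)0$. The position matched to the initial $0$ of the $j$th $Y$-block depends only on $c_1,\dots,c_{j-1}$. Set $c_j=1$ if the symbol in the following position is $1$, and set $c_j=0$ otherwise. In either case that symbol is skipped.

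At least $t+1$ symbols are therefore skipped before $Y(c)0$ is matched. Since $|Y(c)0|\le2t+3\le n-t$, this sequence is a prefix of $y_c$, and so $y_c\not\preceq x$. Hence $c=e$, which means that each of the first $t$ zeros of $x0101\cdots$ is followed by a $1$.

Now scan $x$ for its subsequence $y_{11\cdots1}=0^{t+1}0101\cdots$. The scan skips those $t$ ones, so it skips nothing else. Thus $x$ is the prefix of length $n$ of $(01)^t\,001\,0101\cdots$, which is $x_e$.
\end{proof}

We can now read off all but one of the lower bounds.
\begin{itemize}
\item For $b\in\mathcal B$, the sequence $y_b$ lies in every ball $\cD_t(x_{b'})$, $b'\in\mathcal B$, except $\cD_t(x_b)$. Removing any of these balls changes the intersection, so $B(n,t)\ge2^t+1$.
\item The reads $y_c$, $c\ne e$, determine $x_e$. If a read $y_b$ with $b_{t+1}=1$ is omitted, then $x_b\neq x_e$ joins the list. This gives the example in Theorem~\ref{thm:reads}(a).
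\item Let the same reads arrive in nondecreasing order of the number of ones in $c$. Then $x_c$ is on the list until $y_c$ arrives and removes it. This gives the example in Theorem~\ref{thm:reads}(b).
\item The balls $\cI_t(y_c)$, $c\in\{0,1\}^{t+1}$, have empty intersection, by Lemma~\ref{lem:unique} and $y_e\not\preceq x_e$. For $b\in\mathcal B$, the sequence $x_b$ lies in all of them except $\cI_t(y_b)$. Hence $h_{\cI}(n,t)\ge2^t+1$.
\end{itemize}

\medskip\noindent\textbf{The second construction.}
To bound $h_{\cD}(n,t)$ we need deletion balls with empty intersection. Let $k=t+1$ and $s=\lfloor k/2\rfloor$. For now take $n=3k+s$, so that $n-t=2k+s+1$. For an $s$-subset $S$ of $[k]$, define
$$p_S=1P_11P_21\cdots P_k1,\qquad w_S=1W_11W_21\cdots W_k1,$$
where $(P_i,W_i)=(00,010)$ for $i\in S$ and $(P_i,W_i)=(0,00)$ for $i\notin S$. Then $|p_S|=n-t$ and $|w_S|=n+1$. Obtain $f_S$ from $w_S$ by removing the last symbol, and obtain $r_S$ by removing the first.

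For $s$-subsets $S$ and $T$, write $S\to T$ if, for every $j$, the $j$th smallest element of $T$ exceeds the $j$th smallest element of $S$ by $0$ or $1$.

\begin{claim}\label{claim:arrow}
We have $p_T\not\preceq f_S$ if and only if $S\to T$, and $p_T\not\preceq r_S$ if and only if $T\to S$.
\end{claim}
\begin{proof}
Let $S=\{i_1<\dots<i_s\}$ and $T=\{i'_1<\dots<i'_s\}$. Then $w_S=1X(b)$ and $p_T=1Y(c)$ with $b,c\in\{0,1\}^{k+s}$. The ones of $b$ occupy the $s$ disjoint pairs of positions $\{i_j+j-1,i_j+j\}$. The ones of $c$ occupy the positions $i'_j+j-1$. No two of the latter are adjacent, and $c$ ends in $0$.

Suppose that no position $h$ has $b_h=0$ and $c_h=1$. By \eqref{eq:table}, each $X$-block matches exactly one $Y$-block. The final $1$ of $p_T$ is then matched to the final symbol of $w_S$, so $p_T\not\preceq f_S$. If such a position exists, then at the first one two $Y$-blocks are matched. The scan then finishes before the last $X$-block, so $p_T\preceq f_S$.

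Thus $p_T\not\preceq f_S$ exactly when every $1$ of $c$ lies in one of the $s$ pairs. Each pair holds at most one of them, so this says that the $j$th one lies in the $j$th pair for every $j$. That is the relation $S\to T$.

For the second statement, put $S^*=\{k+1-i:i\in S\}$. Reversal turns $p_T$ into $p_{T^*}$ and $r_S$ into $f_{S^*}$, and $S^*\to T^*$ is equivalent to $T\to S$.
\end{proof}

\begin{claim}\label{claim:universe}
Let $\mathcal U$ be the set of sequences in $\Sigma^n$ that contain $u=1(001)^k$ or $v=1(01)^{k+s}$. Then $\bigcap_{x\in\mathcal U}\cD_t(x)=\{p_S:S\subseteq[k],\ |S|=s\}$.
\end{claim}
\begin{proof}
Every $p_S$ is a subsequence of both $u$ and $v$, so it lies in the intersection.

Conversely, let $y$ lie in the intersection. Since $1\le s\le k-1$, both $u$ and $v$ have length at most $n$. If $y\not\preceq u$, pad $u$ to length $n$ with a symbol different from the first symbol of $y$ that the scan leaves unmatched. This gives a member of $\mathcal U$ not containing $y$. Hence $y\preceq u$, and likewise $y\preceq v$.

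So $y$ is binary, with at most $k+1$ ones and at most $k+s$ zeros. As $|y|=2k+s+1$, both bounds are attained. Since $y$ uses all the ones of $u$, it has the form $10^{d_1}1\cdots0^{d_k}1$ with $d_i\le2$. Since it uses all the zeros of $v$, every $d_i\ge1$. Thus $y=p_S$ for an $s$-subset $S$.
\end{proof}

Classify the $s$-subsets of $[k]$ by the sum of their elements modulo $s+1$, and let $\mathcal P$ be a largest class. If $S\to T$ and $S\ne T$, then the two sums differ by a number in $[s]$. Hence no two distinct members of $\mathcal P$ are related. Take the deletion balls with the following centers:
\begin{itemize}
\item all members of $\mathcal U$;
\item $f_S$ for every $S\in\mathcal P$;
\item $r_T$ for every $T$ such that no $S\in\mathcal P$ satisfies $S\to T$.
\end{itemize}
By Claim~\ref{claim:arrow}, each $p_T$ is excluded by some $f_S$ or by $r_T$. By Claim~\ref{claim:universe}, the intersection is therefore empty. For $S\in\mathcal P$, the sequence $p_S$ lies in all of these balls except $\cD_t(f_S)$. Every subfamily with empty intersection must then contain all the balls $\cD_t(f_S)$, $S\in\mathcal P$, and
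$$h_{\cD}(n,t)\ge|\mathcal P|\ge\frac1{s+1}\binom{t+1}{s}.$$

To pass to length $n+d$, append $0^d$ to all centers and to all $p_S$. By \eqref{eq:cancel}, the containments among them do not change. The intersection stays empty, since removing the last $d$ symbols of a common element would give a common element of the original balls. As $3k+s\le4t+4$, this proves the last bound of Theorem~\ref{thm:helly}.

\subsection{The Upper Bound}

The \emph{weight} of a collection of pairs with gaps $g_i$ is $\sum_i2^{-g_i}$. We first bound the weight of a ladder in terms of the width of a frame. On its own, this gives $B(n,t)=O(t2^t)$. To remove the factor $t$, we run the random process on a crown until two gaps are small at the same time. Those two pairs supply a narrower frame for the others, which allows an induction on the width. The weight lost in the successive steps forms a convergent series.

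\begin{lemma}\label{lem:ladder}
A ladder with nonnegative gaps and a frame of width $d$ has weight at most $2d$.
\end{lemma}
\begin{proof}
Let $(u,v)$ be the frame, and fix a time $H$. Consider the sets of integers
$$J_i=\{r:|x_i(H)|<r\le|y_i(H)|\},\qquad |J_i|=(-g_i(H))^+ .$$
For $i<j$ we have $|y_j(H)|\le|x_i(H)|$, because containments persist. So the sets $J_i$ are disjoint. For the same reason they all lie in the interval $(|v(H)|,|u(H)|]$, whose length is nonnegative and has mean $d$. Therefore
$$\sum_i\ee\bigl[(-g_i(H))^+\bigr]\le d.$$
Apply Lemma~\ref{lem:descent}(c) to each pair with $s=0$ and $\rho=H$. Adding the inequalities gives
$$\sum_i2^{-g_i(0)}\le\sum_i\pp(\text{pair $i$ is $0$-active at time }H)+2d .$$
By Lemma~\ref{lem:descent}(b), the sum on the right tends to $0$ as $H\to\infty$.
\end{proof}

For an integer $s\ge0$, let $K_s$ be the supremum of the weights of all crowns, including the empty one, whose gaps are all at least $s$ and which have a frame of width at most $s$. Lemma~\ref{lem:ladder} gives
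\begin{equation}\label{eq:base}
K_s\le2s .
\end{equation}
The next lemma is the induction step.

\begin{lemma}\label{lem:induction}
For every $s\ge0$ we have $K_{s+1}\le K_s+(4s+4)2^{-s}$.
\end{lemma}
\begin{proof}
Take a crown whose gaps are at least $s+1$, with a frame $(u,v)$ of width at most $s+1$. Let $A_i(m)$ be the indicator that pair $i$ is $s$-active at time $m$. Let $\tau$ be the first time at which at least two pairs, active or not, have gap at most $s$. Put $\tau=\infty$ if there is no such time, and note that $\tau\ge1$. Fix $H\ge1$ and let $\rho=\min(\tau,H)$. By Lemma~\ref{lem:descent}(c),
\begin{equation}\label{eq:split}
\sum_i2^{-g_i(0)}\le\ee\Bigl[\sum_iA_i(\rho)2^{-g_i(\rho)}\Bigr]+2^{1-s}\,\ee\Bigl[\sum_i(s-g_i(\rho))^+\Bigr].
\end{equation}

We begin with the second expectation. At time $\rho-1$, at most one gap is at most $s$. Gaps change by at most $1$ in a step, so at time $\rho$ at most one gap is less than $s$. Thus the sum has at most one nonzero term. Since $(u(\rho),v(\rho))$ is still a frame, the number $|u(\rho)|-|v(\rho)|$ is nonnegative and is at least $-g_i(\rho)$ for every $i$. Optional stopping now gives
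\begin{equation}\label{eq:second}
\ee\Bigl[\sum_i(s-g_i(\rho))^+\Bigr]\le s+\ee\bigl[|u(\rho)|-|v(\rho)|\bigr]\le 2s+1 .
\end{equation}

For the first expectation, suppose that $\tau\le H$. Choose two indices $a\ne b$ whose gaps at time $\tau$ are at most $s$. Each of them contributes at most $2^{-s}$ to the sum, because an $s$-active pair has gap at least $s$. Consider the pairs $(x_i(\tau),y_i(\tau))$ with $i\notin\{a,b\}$ and $A_i(\tau)=1$. They form a crown, by Lemma~\ref{lem:step}(b) and Lemma~\ref{lem:descent}(a). Their gaps are at least $s$, and by Lemma~\ref{lem:frame} they have a frame of width at most $s$. So their weight is at most $K_s$.

If instead $\tau>H$, then the sum is at most $\sum_iA_i(H)$. Combining the two cases,
\begin{equation}\label{eq:firstterm}
\ee\Bigl[\sum_iA_i(\rho)2^{-g_i(\rho)}\Bigr]\le K_s+2^{1-s}+\sum_i\pp(A_i(H)=1).
\end{equation}
Substitute \eqref{eq:second} and \eqref{eq:firstterm} into \eqref{eq:split} and let $H\to\infty$. By Lemma~\ref{lem:descent}(b), the weight of the crown is at most
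$$K_s+2^{1-s}+2^{1-s}(2s+1)=K_s+(4s+4)2^{-s}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
The pairs form a crown with nonnegative gaps. We may assume that $\ell\ge2$ and $g_1\le g_2\le\dots\le g_\ell$. Put $s=g_2$. By Lemma~\ref{lem:frame}, the pairs $3,\dots,\ell$ have weight at most $K_s$. The total weight is therefore at most $1+2^{-s}+K_s$.

If $s\le2$, this is at most $6$ by \eqref{eq:base}. If $s\ge3$, then $K_3\le6$ and Lemma~\ref{lem:induction} give
$$1+2^{-s}+K_s\le7+2^{-s}+\sum_{j=3}^{s-1}\frac{4j+4}{2^{j}}\le7+\sum_{j=3}^{\infty}\frac{4j+4}{2^{j}}=12 .\qedhere$$
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}, \ref{thm:reads} and \ref{thm:helly}]
Given a family of deletion balls, choose a minimal subfamily $\cD_t(x_1),\dots,\cD_t(x_\ell)$ with the same intersection. By minimality, for each $i$ some $y_i\in\Sigma^{n-t}$ lies in all of these balls except the $i$th. Theorem~\ref{thm:pairs} gives $\ell2^{-t}\le12$. This proves Theorem~\ref{thm:main}.

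Given a set of reads, choose a minimal subset $y_1,\dots,y_\ell$ with the same list. For each $i$, some $x_i\in\Sigma^n$ contains all of these reads except $y_i$. The gaps lie between $0$ and $t$, so again $\ell2^{-t}\le12$. This proves Theorem~\ref{thm:reads}(a). The argument did not use that the list is nonempty, so it applies to every family of insertion balls. Applying the two arguments to families with empty intersection proves Theorem~\ref{thm:helly}.

For Theorem~\ref{thm:reads}(b), let $y_\ell,y_{\ell-1},\dots,y_1$ be the reads that make the list smaller, in order of arrival. We may assume $\ell\ge2$. Let $x_i$ be a sequence that $y_i$ removes from the list. The pairs $(x_i,y_i)$ form a ladder, and $(x_1,y_\ell)$ is a frame of width $t$ for the pairs $2,\dots,\ell-1$. Lemma~\ref{lem:ladder} gives $(\ell-2)2^{-t}\le2t$, as required.
\end{proof}

\section{Conclusion and Open Problems}

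We have shown that $12\cdot2^t$ balls always suffice to determine an intersection of deletion balls of radius $t$, and that $2^t+1$ may be needed when $n\ge3t+3$. For fixed $t$ and a fixed list size, the number of binary reads that must be collected in the worst case has order $n^{t-1}$ \cite{Lev2,Zhu}. The number that must be kept to preserve the list is bounded independently of $n$.

Our bounds leave room for the exact value known for Hamming balls.

\medskip\noindent\textbf{Question 1.}
Is $B(n,t)\le2^{t+1}$? More strongly, does every ladder with $|x_i|=n$ and $|y_i|=n-t$ have at most $2^{t+1}$ pairs? Lemma~\ref{lem:first} gives a ladder of exactly this size for $n\ge3t+3$.

\medskip
Our second construction loses a polynomial factor in making the intersection empty.

\medskip\noindent\textbf{Question 2.}
Does $\sup_n h_{\cD}(n,t)$ have order $2^t$, or do deletion balls have an asymptotically smaller Helly number than insertion balls?

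\end{document}
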